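# Sharp Convergence Rates of Projected Saddle Flows with Unilateral Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a projected saddle flow solves a convex program when the Lagrangian is augmented by $\frac{\rho}{2}\|\max\{0,g(x)\}\|^2$. Hauswirth, Ortmann, Bolognani and Dörfler proved convergence to the solution set for differentiable data, without primal projection and under strict complementarity. We drop these three hypotheses, prove convergence to a single solution, and bound the KKT residual at every time $t$. For $m$ constraints with Lipschitz constant $G$, initial distance $R$ and large $t$, the bound has order $R\min\{\sqrt m\,(\rho t)^{-1/2},\sqrt G\,(\rho t)^{-1/4}\}$. For every value of $(m,G,\rho,R,t)$, a linear program attains our bound up to an absolute constant. In particular, the optimal dimension-free rate is $t^{-1/4}$.

## 1. Introduction

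Since the work of Arrow et al. (1958), saddle flows have served as continuous-time solvers for constrained convex problems. They also act as feedback controllers that drive a plant to an optimal steady state. In that role, the primal variables are projected to respect hard limits, and the dual variables are projected to stay non-negative. What matters for a controller is the current state rather than a time average.

Under strict convexity such flows converge (Cherukuri et al., 2016; Goebel, 2017), but otherwise they can oscillate forever. The main theorem of Hauswirth et al. (2020, Section 6) states that a quadratic penalty on the constraint violation restores convergence to the solution set. It assumes differentiable data, no primal projection and strict complementarity, and it gives no rate.

This paper makes two contributions. First, Theorem 2 proves pointwise convergence without these three assumptions, together with an explicit bound on the KKT residual at the current time. The bound does not depend on the cost, the primal domain or the primal dimension. Second, Theorem 3 shows that the bound is sharp in all its parameters simultaneously, already for linear programs that satisfy the hypotheses of Hauswirth et al. (2020). After an initial transient, the worst-case residual decays like $t^{-1/4}$ until a time of order $m^2/(\rho G^2)$, and like $t^{-1/2}$ afterwards.

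The difficulty is that the penalty dissipates energy only while a multiplier increases. For the upper bound we use that a bounded multiplier cannot fall by much more than it rises. This quantifies a principle familiar from wave equations with one-sided damping (Haraux, 1985). For the lower bound we build linear programs whose multipliers form a travelling sawtooth wave: many of them rise slowly while a few fall fast.

The closest related result is by Holding and Lestas (2021, Proposition 51 of the arXiv version). Following the penalty modification of Feijer and Paganini (2010), they prove convergence on arbitrary closed convex domains without strict complementarity. The qualitative part of Theorem 2 is thus a nonsmooth counterpart of their result. Their framework needs a $C^2$ saddle function, which excludes the present penalty, and it yields no rate. Convergence without strict convexity is also known for flows with auxiliary states (You et al., 2024) and for a projection-free augmented Lagrangian flow (Centorrino et al., 2026). The global exponential rates in these two papers and in Qu and Li (2019) require strong convexity. Niederländer (2023) treats affine equality constraints, and He (2026) obtains faster rates for different, accelerated dynamics. We know of no earlier residual rate for the present flow under mere convexity.

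Sections 2 and 3 introduce the tools and the flow. Section 4 collects dissipation estimates, and Section 5 controls the variation of the dual variables. Section 6 proves the upper bound, Section 7 constructs the matching examples, and Section 8 lists open questions.

## 2. Preliminaries

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For a vector $u$, the expressions $u_+=\max\{0,u\}$, $|u|$ and $u\ge0$ are meant componentwise. The length of an interval $I$ is $|I|$. The normal cone of a closed convex set $\mathcal X$ at $x$ is $N_x\mathcal X$, and $\partial$ denotes the convex subdifferential. A constant is *absolute* if it depends on no parameter.

### 2.2 Monotone Dynamical Systems

We use the following classical result.

**Theorem 1** (Brezis, 1973, Theorem 3.1). *Let $M$ be a maximal monotone operator on a Euclidean space. For every $z(0)\in\operatorname{dom}M$ there is a unique Lipschitz curve $z:[0,\infty)\to\operatorname{dom}M$ with $\dot z\in-M(z)$ almost everywhere. Its right derivative exists at every $t$, equals the element of least norm in $-M(z(t))$, and has non-increasing norm. The distance between any two such curves is non-increasing.*

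From now on, a dot on $z$ or on its components denotes the right derivative. We also use that a maximal monotone operator has a closed graph.

## 3. Problem Formulation

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad x\in\mathcal X, \tag{1}$$
where $g=(g_1,\dots,g_m)$ and $m\ge1$. Let $\mathcal Z:=\mathcal X\times\mathbb R^m_{\ge0}$.

**Assumption 1.** The functions $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex, and $\mathcal X\subseteq\mathbb R^n$ is non-empty, closed and convex.

A *solution* of (1) is a KKT pair, that is, a point $z^\star=(x^\star,\mu^\star)\in\mathcal Z$ such that $g(x^\star)\le0$, $\langle\mu^\star,g(x^\star)\rangle=0$, and $x^\star$ minimizes $f+\langle\mu^\star,g\rangle$ over $\mathcal X$. We set $f^\star:=f(x^\star)$.

**Assumption 2.** Problem (1) has a solution.

For $\rho>0$, the augmented Lagrangian and its primal subdifferential on $\mathcal Z$ are
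$$L(x,\mu):=f(x)+\langle\mu,g(x)\rangle+\tfrac\rho2\|g(x)_+\|^2,$$
$$\partial_xL(x,\mu)=\partial f(x)+\sum_{i=1}^m\big(\mu_i+\rho g_i(x)_+\big)\partial g_i(x).$$
With $z=(x,\mu)$, the projected saddle flow is
$$\dot z\in-M(z),\qquad M(z):=\big(\partial_xL(z)\times\{-g(x)\}\big)+N_z\mathcal Z. \tag{2}$$
For differentiable data, Moreau's decomposition shows that (2) is the doubly projected flow of Hauswirth et al. (2020).

The saddle operator of a finite continuous convex-concave function on a product of closed convex sets is maximal monotone (Rockafellar, 1970). Hence Theorem 1 applies with $\operatorname{dom}M=\mathcal Z$, as in Goebel (2017). Selecting the element of least norm gives
$$\dot\mu_i=\begin{cases}g_i(x)&\text{if }\mu_i>0,\\ g_i(x)_+&\text{if }\mu_i=0,\end{cases}\qquad\text{and hence}\qquad\dot\mu_+=g(x)_+. \tag{3}$$
The zeros of $M$ are exactly the solutions of (1). We therefore measure progress by the *residual*
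$$r(t):=\operatorname{dist}\big(0,M(z(t))\big)=\|\dot z(t)\|,$$
which is non-increasing by Theorem 1. This is the tangent residual, whose monotonicity also underlies last-iterate bounds in discrete time (Cai et al., 2022). It equals the KKT residual of the unaugmented Lagrangian at $(x,\mu+\rho g(x)_+)$.

**Remark 1.** Assumption 2 is necessary for convergence. Trajectories depend continuously on their initial conditions, so the limit of a convergent trajectory is an equilibrium and hence a solution.

## 4. Stability and Dissipation of Projected Saddle Flows

In Sections 4–6, Assumptions 1 and 2 hold. We fix a trajectory $z$ of (2), a solution $z^\star$, and a number $R>0$ with $\|z(0)-z^\star\|\le R$. By Theorem 1, $\|z(t)-z^\star\|\le R$ for all $t$.

Let $G$ be a Lipschitz constant of $g$ on $\{x\in\mathcal X:\|x-x^\star\|\le R\}$. One exists because finite convex functions are Lipschitz on bounded sets. For $t>0$ define
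$$\sigma(t):=\min\Big\{G,\frac1{\sqrt{\rho t}}\Big\},\qquad\omega(t):=\frac1t+\sigma(t). \tag{4}$$

The next lemma combines the usual distance estimate with the identity $\frac{d}{dt}L=\|\dot\mu\|^2-\|\dot x\|^2$, whose smooth version goes back to Brayton and Moser (1964). Its proof is in Appendix A.

**Lemma 1.** *For all $t>0$,*
$$\int_0^t\|g(x)_+\|^2\le R^2\sigma(t)^2\,t, \tag{5}$$
$$\frac t2\,r(t)^2\le2R\,r(t/2)+2\int_{t/2}^t\|\dot\mu\|^2, \tag{6}$$
$$\|g(x(t))_+\|\le r(t),\qquad|f(x(t))-f^\star|\le(R+\|\mu^\star\|)\,r(t). \tag{7}$$

If (5) bounded the integral of $\|\dot\mu\|^2$, a rate would follow at once from (6). By (3), however, it controls only the positive part of $\dot\mu$.

## 5. Variation of the Dual Variables

We first show that the speed of a multiplier cannot jump upwards.

**Lemma 2.** *Let $y(t):=g(x(t))$. For $0\le s\le t$, we have componentwise*
$$|\dot\mu(t)|\le|\dot\mu(s)|+\int_s^t|\dot y|.$$

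*Proof.* Fix $i$. By (3), $|\dot\mu_i(t)|\le|y_i(t)|$. The claim therefore holds if $\dot\mu_i(s)=y_i(s)$, and also if $y_i$ has a zero in $[s,t]$. In the remaining case, $\mu_i(s)=0$ and $y_i<0$ throughout $[s,t]$. Then $\mu_i$ is non-increasing and non-negative on $[s,t]$, so $\mu_i(t)=0$. By (3), $\dot\mu_i(t)=0$. ∎

For an interval $I$, define the *variation vector*
$$V(I):=\int_I|\dot\mu|\in\mathbb R^m_{\ge0}.$$

**Proposition 1.** *Let $I=[s_1,s_2]\subset[0,\infty)$.*

*(i) We have* $\displaystyle\|V(I)\|\le2R+2\Big(|I|\int_I\|g(x)_+\|^2\Big)^{1/2}$.

*(ii) We have* $\displaystyle\int_I\|\dot\mu\|^2\le\sqrt m\;r(s_1)\,\|V(I)\|$.

*(iii) If $0<h\le s_1$ and $I':=[s_1-h,s_2]$, then*
$$\int_I\|\dot\mu\|^2\le\frac{\|V(I')\|^2}{2h}+\frac{hG|I|}{2}\,r(s_1-h)^2.$$

*Proof.* By (3), $|\dot\mu|=2g(x)_+-\dot\mu$. Hence
$$V(I)=2\int_Ig(x)_++\mu(s_1)-\mu(s_2),$$
and (i) follows from the Cauchy–Schwarz inequality.

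For (ii), integrate $\|\dot\mu\|^2\le r(s_1)\sum_i|\dot\mu_i|$ over $I$ and use $\sum_iV_i(I)\le\sqrt m\,\|V(I)\|$.

For (iii), put $w:=r(s_1-h)$. Almost everywhere on $I'$ we have $\|\dot\mu\|\le w$ and $\|\dot y\|\le Gw$. Let $t\in I$. Averaging Lemma 2 over $s\in[t-h,t]$ gives
$$|\dot\mu(t)|\le\tfrac1hV([t-h,t])+u(t)$$
for a vector $u(t)$ with $\|u(t)\|\le hGw/2$. Put $W(t):=V([s_1-h,t])$. Then $V([t-h,t])\le W(t)$, and $\dot W=|\dot\mu|\ge0$ almost everywhere. Taking the inner product with $|\dot\mu(t)|$ yields, for almost all $t\in I$,
$$\|\dot\mu(t)\|^2\le\frac1{2h}\frac d{dt}\|W(t)\|^2+\frac{hG}2w^2.$$
Integration over $I$ proves (iii), since $W(s_2)=V(I')$. ∎

## 6. Convergence Rate under Non-strict Convexity

With $\omega$ from (4), define the rate function
$$\Phi(t):=\omega(t)\sqrt{\min\Big\{m,\ 1+\frac G{\omega(t)}\Big\}}.$$

**Theorem 2.** *Under Assumptions 1 and 2 and for every $\rho>0$, each trajectory of (2) converges to a solution of (1). For all $t>0$,*
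$$r(t)\le80\,R\,\Phi(t), \tag{8}$$
*and, independently of $G$,*
$$r(t)\le24\sqrt m\,R\Big(\frac1t+\frac1{\sqrt{\rho t}}\Big). \tag{9}$$
*Along each fixed trajectory, $r(t)=o(t^{-1/2})$.*

*Proof.* Note that $\omega$ is positive and non-increasing, and that $\omega(t/\lambda)\le\lambda\omega(t)$ for $\lambda\ge1$. We abbreviate $\omega=\omega(t)$ and $\sigma=\sigma(t)$.

*Step 1: the bound involving $m$.* Proposition 1(i) and (5) give
$$\|V([t/2,t])\|\le2R+2R\sigma t=2R\omega t.$$
Set $b_1(t):=\sqrt m\,R\,\omega(t)$. By (6) and Proposition 1(ii),
$$r(t)^2\le\Big(\frac{4R}t+8\sqrt m\,R\omega\Big)r(t/2)\le12\,b_1(t)\,r(t/2).$$
For $T>0$, let $Q:=\sup_{0<t\le T}r(t)/b_1(t)$. This is finite, being at most $r(0)/b_1(T)$. Since $b_1(t/2)\le2b_1(t)$, we obtain $Q^2\le24Q$. As $T$ is arbitrary,
$$r(t)\le24\sqrt m\,R\,\omega\qquad\text{for all }t>0. \tag{10}$$
This implies (9).

*Step 2: the bound independent of $m$.* Let $K:=\lfloor\omega t\rfloor$. Since $\omega t=1+\sigma t$, we have $K\ge1$ and $\sigma t\le K\le\omega t$. Divide $[t/2,t]$ into intervals $I_1,\dots,I_K$ of length $H:=t/(2K)\ge1/(2\omega)$. Let $I_j'$ be $I_j$ extended to the left by
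$$h:=\frac1{64(G+\omega)}\le\frac H2.$$
The intervals $I_j'$ lie in $[t/4,t]$, have length at most $3H/2$, and cover each point at most twice. By Proposition 1(i) and (5),
$$\sum_{j=1}^K\|V(I_j')\|^2\le8KR^2+24HR^2\sigma^2t=8KR^2+\frac{12R^2\sigma^2t^2}K\le20R^2\omega t.$$
Put $w:=r(t/4)$. Summing Proposition 1(iii) over $j$ gives
$$\int_{t/2}^t\|\dot\mu\|^2\le\frac{10R^2\omega t}h+\frac{hGt}4w^2.$$
Inserting this into (6), we get
$$r(t)^2\le\frac{4Rw}t+\frac{40R^2\omega}h+hGw^2.$$
Set $b_2(t):=R\sqrt{\omega(t)(\omega(t)+G)}$. Using $4Rw/t\le w^2/64+256R^2/t^2$, $hG\le1/64$ and $R/t\le b_2(t)$, we find
$$r(t)^2\le\tfrac1{32}\,r(t/4)^2+2816\,b_2(t)^2.$$
Since $b_2(t/4)\le4b_2(t)$, the finite number $Q:=\sup_{0<t\le T}r(t)/b_2(t)$ satisfies $Q^2\le Q^2/2+2816$. Thus $Q\le80$. Together with (10), this proves (8).

*Step 3: convergence.* The trajectory is bounded, so it has a cluster point $\bar z$ as $t\to\infty$. Since $r(t)\to0$ and $M$ has a closed graph, $\bar z$ is a solution. Then $\|z(t)-\bar z\|$ is non-increasing, so it tends to zero.

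Finally, apply (9) to the trajectory restarted at time $t$, with $\bar z$ in place of $z^\star$:
$$r(2t)\le24\sqrt m\,\|z(t)-\bar z\|\Big(\frac1t+\frac1{\sqrt{\rho t}}\Big)=o(t^{-1/2}).\qquad∎$$

By (7), the constraint violation and the cost error inherit these bounds.

**Remark 2.** Let $G>0$ and $t\ge\max\{\rho,1/(\rho G^2)\}$. Then $1/t\le\sigma=(\rho t)^{-1/2}\le G$, and therefore
$$\frac{\Phi(t)}{\sqrt6}\le\min\Big\{\frac{\sqrt m}{(\rho t)^{1/2}},\ \frac{\sqrt G}{(\rho t)^{1/4}}\Big\}\le\Phi(t).$$
The two terms of the minimum agree at $t=m^2/(\rho G^2)$.

## 7. Worst-Case Examples

We call (1) a *regular linear program* if $\mathcal X=\mathbb R^n$, the functions $f$ and $g$ are affine, some $x$ satisfies $g_i(x)<0$ for all $i$, and the reference solution $z^\star$ is strictly complementary. The last condition means that $\mu_i^\star>0$ whenever $g_i(x^\star)=0$.

Our examples use the space $\mathcal T_d$ of real trigonometric polynomials of degree at most $d$. For $2\pi$-periodic functions we write $\|u\|^2=\frac1{2\pi}\int_0^{2\pi}u^2$. The sampling map
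$$u\mapsto\frac1{\sqrt{2d+1}}\Big(u\big(\tfrac{2\pi j}{2d+1}\big)\Big)_{j=0}^{2d}$$
is a linear isometry from $\mathcal T_d$ onto $\mathbb R^{2d+1}$, and we identify the two spaces. Non-negative polynomials become non-negative vectors. Positive parts are always taken in $\mathbb R^{2d+1}$. Differentiation becomes a skew-symmetric matrix $D$ of norm $d$, whose kernel is spanned by the constant polynomial $\mathbf 1$.

### 7.1 A Travelling Front

In the first example the multipliers drop one after another, and the penalty is never active while they do so.

**Proposition 2.** *For every integer $k\ge1$ and every $\rho>0$, there is a regular linear program with at most $k$ constraints and a $(k-1)$-Lipschitz map $g$ that has a trajectory with*
$$\|z(0)-z^\star\|\le13\qquad\text{and}\qquad r(1)\ge\sqrt{k/3}.$$

*Proof.* Let $d:=\lfloor(k-1)/2\rfloor$. On $\mathcal T_d$, take $f=0$ and $g(x)=Dx-\mathbf 1$. This program is regular with $z^\star=0$, because no constraint is active there.

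Consider the Fejér kernel and an associated primitive,
$$F(\theta):=1+2\sum_{j=1}^d\Big(1-\frac j{d+1}\Big)\cos j\theta\ge0,\qquad S(\theta):=\theta-\int_0^\theta F.$$
Then $S\in\mathcal T_d$ is odd. For $\theta\in[0,\pi]$, both $\theta$ and $\int_0^\theta F$ lie in $[0,\pi]$. Hence $|S|\le\pi$ everywhere. For $t\in[0,2]$, put
$$x(t):=S(\cdot+t),\qquad\mu(t):=S(\cdot+t)+(6-t)\mathbf 1.$$
All entries of $\mu(t)$ are positive. Moreover,
$$\dot\mu=g(x)=-F(\cdot+t)\le0,\qquad\dot x=D\mu=-D^T\mu.$$
So this curve solves (2) on $[0,2]$ for every $\rho$. Finally, $\|z(0)\|\le2\pi+6<13$, and
$$r(1)^2\ge\|F\|^2=1+\frac{d(2d+1)}{3(d+1)}\ge\frac{2(d+1)}3\ge\frac k3.\qquad∎$$

### 7.2 A Damped Sawtooth Wave

To persist for longer, the front must travel around the circle many times. The multipliers then have to rise again between passages, which activates the penalty. The next lemma, proved in Appendix B, gives the profile of such a wave for a continuum of constraints.

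**Lemma 3.** *There is an absolute constant $\rho_0\in(0,\frac12]$ with the following property. For every $\rho\in(0,\rho_0]$, there are $\gamma\in(0,\rho/4]$ and smooth functions $X,U,P$ on $[0,2\pi]$ such that*
$$X'=P,\qquad U'=P+\gamma U,\qquad\rho P'=-\gamma(X+U), \tag{11}$$
$$P(0)=P(2\pi)=0,\qquad X(2\pi)-X(0)=U(2\pi)-U(0)=:\beta, \tag{12}$$
$$P\ge0,\qquad|P'|\le1,\qquad|X(\theta)+\cos(\theta/2)|\le\tfrac14,\qquad|U|\le2. \tag{13}$$

In particular, $X$ is non-decreasing, $|X|\le2$, and $\frac32\le\beta\le\frac52$. The periodic extension of $X$ thus has a jump. We show that a true trajectory follows this jump so closely that it has to move fast.

**Proposition 3.** *There is an absolute constant $c_0>0$ with the following property. For every integer $k\ge1$ and every $\rho\in(0,\rho_0]$, there is a regular linear program with at most $k$ constraints and a $k$-Lipschitz map $g$ that has a trajectory with*
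$$\|z(0)-z^\star\|\le3\qquad\text{and}\qquad r(1/\rho)\ge c_0\sqrt k.$$

*Proof.* For a square matrix $A$ and the vector $\mu^\star:=(4,\dots,4)$, consider the program
$$\text{minimize }-\langle\mu^\star,Ax\rangle\quad\text{subject to}\quad Ax\le0.$$
It has the solution $z^\star=(0,\mu^\star)$, and it is regular if $A$ is invertible. If $\|z(0)-z^\star\|\le3$, all multipliers stay positive. With $\nu:=\mu-\mu^\star$, the flow is then
$$\dot x=-A^T\big(\nu+\rho(Ax)_+\big),\qquad\dot\nu=Ax. \tag{14}$$

*Step 1: bounded $k$.* Take $A=1$, and let $\zeta:=(x,\nu)$ start with norm $1$. Then
$$\tfrac12\tfrac d{dt}\|\zeta\|^2=-\rho x_+^2\ge-\rho\|\zeta\|^2,\qquad r\ge(1-\rho)\|\zeta\|.$$
Hence $r(1/\rho)\ge1/(2e)$. This settles all $k$ below any fixed absolute constant.

*Step 2: a comparison curve.* We use the Jackson kernel (DeVore and Lorentz, 1993, Chapter 7, §2). There is an absolute constant $C>0$ such that, for each $d\ge1$, some $J\in\mathcal T_d$ satisfies
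$$J\ge0,\qquad\int_{-\pi}^\pi J=1,\qquad\int_{-\pi}^\pi|\theta|J(\theta)\,d\theta\le\frac Cd.$$
Let $d:=\lfloor(k-1)/2\rfloor$. By Step 1, we may assume $d\ge2^{14}C$. For now, take $A=D$.

Extend $X,U,P$ periodically from $[0,2\pi)$. Define $X_d(\theta):=\int_0^{2\pi}J(\theta-\phi)X(\phi)\,d\phi$, and define $U_d$ and $P_d$ likewise. These functions lie in $\mathcal T_d$. Integration by parts, (11) and (12) give
$$X_d'=P_d-\beta J,\qquad U_d'=X_d'+\gamma U_d,\qquad\rho P_d'=-\gamma(X_d+U_d).$$
Consequently, the curves
$$(\tilde x,\tilde\nu,\tilde p,\tilde q)(t):=e^{-\gamma t}\,(X_d,\,U_d,\,P_d,\,\beta J)(\cdot+t)$$
satisfy
$$\dot{\tilde x}=D(\tilde\nu+\rho\tilde p),\qquad\dot{\tilde\nu}=D\tilde x=\tilde p-\tilde q,\qquad\tilde p\ge0,\quad\tilde q\ge0.$$
The periodic function $P$ is $1$-Lipschitz and vanishes at $0$. Since $\beta<\pi$,
$$\langle\tilde p,\tilde q\rangle\le\frac\beta{2\pi}\int_{-\pi}^\pi\!\int_{-\pi}^\pi J(\theta)J(\phi)\,|\theta-\phi|\,d\phi\,d\theta\le\frac Cd. \tag{15}$$

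*Step 3: tracking.* Let $(x,\nu)$ solve (14) from $(X_d,U_d)$. This initial point has norm at most $\sqrt8<3$. Write $Dx=p-q$ with $p:=(Dx)_+$, so that $p,q\ge0$ and $\langle p,q\rangle=0$. Since $D$ is skew-symmetric,
$$\begin{aligned}\frac12\frac d{dt}\big(\|x-\tilde x\|^2+\|\nu-\tilde\nu\|^2\big)&=-\rho\langle Dx-D\tilde x,\,p-\tilde p\rangle\\&=-\rho\|p-\tilde p\|^2+\rho\langle q-\tilde q,\,p-\tilde p\rangle\\&\le\rho\langle\tilde p,\tilde q\rangle.\end{aligned}$$
By (15), $\|x(t)-\tilde x(t)\|^2\le4C/d$ for $t\le2/\rho$.

The periodic function $X$ has oscillation $\beta$ and total variation $2\beta$ per period. Therefore
$$\|X(\cdot-\phi)-X\|^2\le\frac{\beta^2}\pi|\phi|\le2|\phi|,$$
and Jensen's inequality gives $\|X_d-X\|^2\le2C/d$. Setting $\xi(t):=e^{-\gamma t}X(\cdot+t)$, we conclude that
$$\|x(t)-\xi(t)\|\le\varepsilon:=4\sqrt{C/d}\qquad\text{for }0\le t\le2/\rho. \tag{16}$$

*Step 4: speed.* Let $T:=1/\rho$ and $h:=(32\varepsilon)^2=2^{14}C/d\le1$. Then $T+h\le2/\rho$. For $\theta\in(-h,0)$, (13) gives $X(\theta)\ge\frac12$ and $X(\theta+h)\le0$. Since $\gamma T\le\frac14$,
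$$\|\xi(T+h)-\xi(T)\|\ge\frac{e^{-1/4}}2\sqrt{\frac h{2\pi}}\ge\frac{\sqrt h}8=4\varepsilon.$$
By (16) and the monotonicity of $r$,
$$h\,r(T)\ge\|x(T+h)-x(T)\|\ge2\varepsilon.$$
Using $k\le4d$, we obtain
$$r(T)\ge\frac1{512\,\varepsilon}\ge\frac{\sqrt k}{4096\sqrt C}.$$

*Step 5: regularity.* Replace $D$ by $A=D+\delta\Pi$, where $\Pi$ is the orthogonal projection onto the constants and $0<\delta\le1$. This matrix is invertible and has norm $d\le k$. Keep the initial condition. The right-hand side of (14) is locally Lipschitz in $(A,x,\nu)$, so $r(T)$ depends continuously on $\delta$, including at $\delta=0$. For small $\delta>0$, the last bound therefore holds with half the constant. ∎

### 7.3 Optimality of the Rate

Rescaling the two examples covers all parameter values.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every integer $m\ge1$ and all $G,\rho,R,t>0$, there is a regular linear program with $m$ constraints and a $G$-Lipschitz map $g$ for which (2) has a trajectory with*
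$$\|z(0)-z^\star\|\le R\qquad\text{and}\qquad r(t)\ge c\,R\,\Phi(t).$$

*Proof.* Let $a,b>0$. Suppose that $z$ is a trajectory for a regular linear program $(f,g)$ with augmentation parameter $\rho a$. Direct substitution shows that $s\mapsto b\,z(as)$ is a trajectory, with parameter $\rho$, for the regular linear program
$$\hat f(x):=ab^2f(x/b),\qquad\hat g(x):=ab\,g(x/b).$$
The initial distance is multiplied by $b$ and the Lipschitz constant by $a$. The new residual at time $t$ is $ab\,r(at)$. We may also append constraints $g_i\equiv-1$ with $\mu_i(0)=\mu_i^\star=0$. This preserves regularity and changes none of these quantities, so it suffices to use at most $m$ constraints.

Take $b:=R/13$ and $k:=\lfloor\min\{m,1+G/\omega\}\rfloor\ge1$, where $\omega=\omega(t)$ and $\sigma=\sigma(t)$. Then $\omega\sqrt k\ge\Phi(t)/\sqrt2$.

*Case $\sigma\le1/t$.* Take $a:=1/t\in[\omega/2,\omega]$ and apply Proposition 2 with parameter $\rho a$. The rescaled Lipschitz constant is at most $a(k-1)\le G$. The rescaled residual at time $t$ is at least
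$$ab\sqrt{k/3}\ge\frac{R\,\omega\sqrt k}{26\sqrt3}.$$

*Case $\sigma>1/t$.* Here $\rho\sigma<\rho\sigma^2t\le1$. Take $a:=\rho_0\sigma/2\ge\rho_0\omega/4$. Then $\rho a\le\rho_0$ and $at\le1/(\rho a)$. Apply Proposition 3 with parameter $\rho a$. The rescaled Lipschitz constant is at most
$$ak\le\frac\sigma2\Big(1+\frac G\omega\Big)\le G.$$
Since the residual is non-increasing, its rescaled value at time $t$ is at least
$$ab\,c_0\sqrt k\ge\frac{c_0\rho_0}{52}\,R\,\omega\sqrt k.\qquad∎$$

**Remark 3.** The program in Theorem 3 depends on $t$, so the lower bound is consistent with the $o(t^{-1/2})$ decay of each fixed trajectory. By Remark 2, for $t\ge\max\{\rho,1/(\rho G^2)\}$ the worst-case residual over all $m$ and $n$ is $R\sqrt G\,(\rho t)^{-1/4}$, up to absolute constants.

## 8. Conclusion

With unilateral augmentation, the projected saddle flow of a convex program converges exactly when a KKT pair exists. Its worst-case residual at time $t$ lies between $cR\Phi(t)$ and $80R\Phi(t)$. Since regular linear programs attain this order, primal projections, nonsmooth data and degenerate multipliers cost at most an absolute factor in the worst case.

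The lower bound concerns the residual. We have not determined whether the constraint violation or the cost error alone obeys a better bound than the one given by (7) and (8). The best absolute constants and the corresponding rates for sampled-data implementations are also left open.

## Appendix A. Proof of Lemma 1

By (2), $-\dot x$ is a subgradient of $L(\cdot,\mu)$ restricted to $\mathcal X$. Likewise, $\dot\mu$ is a supergradient of $L(x,\cdot)$ restricted to $\mathbb R^m_{\ge0}$. The KKT conditions give
$$L(x^\star,\mu)\le f^\star,\qquad L(x,\mu^\star)\ge f^\star+\tfrac\rho2\|g(x)_+\|^2.$$
Combining these facts yields
$$\tfrac\rho2\|g(x)_+\|^2+\langle\dot\mu,\mu-\mu^\star\rangle\le L(z)-f^\star\le-\langle\dot x,x-x^\star\rangle. \tag{17}$$

*Proof of (5).* By (17), $\frac d{dt}\|z-z^\star\|^2\le-\rho\|g(x)_+\|^2$. Hence the integral in (5) is at most $R^2/\rho$. It is also at most $G^2R^2t$, because $\|g(x)_+\|\le\|g(x)-g(x^\star)\|\le GR$.

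*Proof of (6).* The functions $z$, $f\circ x$, $g\circ x$ and $L\circ z$ are Lipschitz, so they are all differentiable at almost every $t>0$. Fix such a $t$.

For $v\in\partial f(x(t))$, the function $s\mapsto f(x(s))-\langle v,x(s)\rangle$ is minimal at $s=t$. Thus $\frac d{dt}f(x)=\langle v,\dot x\rangle$. The same argument applies to each $g_i$, and it shows that $\langle\eta,\dot x\rangle=0$ for every $\eta\in N_x\mathcal X$. By (3), $\langle g(x),\dot\mu\rangle=\|\dot\mu\|^2$. Choosing the subgradients and the normal vector that represent $-\dot x$ in (2), we obtain
$$\frac d{dt}L(z)=-\|\dot x\|^2+\|\dot\mu\|^2=-r^2+2\|\dot\mu\|^2.$$
By (17), $|L(z(s))-f^\star|\le R\,r(s)$ for all $s$. Integrating the last identity over $[t/2,t]$ and using that $r$ is non-increasing gives (6).

*Proof of (7).* The first inequality follows from (3). The KKT conditions then give
$$f(x)-f^\star\ge-\langle\mu^\star,g(x)\rangle\ge-\|\mu^\star\|\,r.$$
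By (3), $\langle\mu,g(x)\rangle=\langle\mu,\dot\mu\rangle$. Hence (17) gives
$$f(x)-f^\star\le-\langle\dot x,x-x^\star\rangle-\langle\dot\mu,\mu\rangle\le(R+\|\mu^\star\|)\,r.\qquad∎$$

## Appendix B. Proof of Lemma 3

For real parameters $(\kappa,u,\gamma)$, consider the linear initial value problem
$$X'=P,\qquad U'=P+\gamma U,\qquad P'=-\tfrac{\kappa^2}2(X+U),$$
$$(X,U,P)(0)=(-1-u,\,-1+u,\,0).$$
Its solution depends smoothly on $\theta$ and on the parameters. For $\gamma=0$, it is
$$X=-u-\cos\kappa\theta,\qquad U=u-\cos\kappa\theta,\qquad P=\kappa\sin\kappa\theta.$$
Define $E(\kappa,u,\gamma):=\big(P(2\pi),\int_0^{2\pi}U\big)$. Near $\kappa=\frac12$,
$$E(\kappa,u,0)=\Big(\kappa\sin2\pi\kappa,\ \ 2\pi u-\frac{\sin2\pi\kappa}\kappa\Big).$$
This map vanishes at $(\kappa,u)=(\frac12,0)$, where its Jacobian determinant is $-2\pi^2\ne0$. By the implicit function theorem, there are continuous functions $\kappa(\gamma)$ and $u(\gamma)$ for small $\gamma$, with $\kappa(0)=\frac12$ and $u(0)=0$, along which $E=0$. Since $(U-X)'=\gamma U$, the corresponding solutions satisfy (12).

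As $\gamma\to0$, these solutions converge in $C^1[0,2\pi]$ to
$$\big(-\cos(\theta/2),\ -\cos(\theta/2),\ \tfrac12\sin(\theta/2)\big).$$
The limit of $P$ is positive on $(0,2\pi)$, with slope $\frac14$ at $0$ and slope $-\frac14$ at $2\pi$. Since $P$ itself vanishes at both endpoints, $C^1$ convergence implies $P\ge0$ for small $\gamma$. The other bounds in (13) follow directly from the convergence.

Choose $\gamma_0>0$ such that (13) and $0<\kappa(\gamma)^2\le\frac12$ hold for all $\gamma\in[0,\gamma_0]$. The function $\gamma\mapsto2\gamma/\kappa(\gamma)^2$ is continuous, zero at $0$ and positive at $\gamma_0$. It therefore attains every value $\rho$ in some interval $(0,\rho_0]$ with $\rho_0\le\frac12$. For the corresponding $\gamma$, equation (11) holds and $0<\gamma=\rho\kappa^2/2\le\rho/4$. ∎
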